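\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,lmodern}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NC}{\mathbf{NC}}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Approximate Submodular Minimization\\ and Polymatroid Constraints in NC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic parallel algorithms for problems in which a submodular function, given by a value oracle, is either minimized or used to describe the constraints.

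We show that a submodular function on $m$ elements with values in $[-1,1]$ can be minimized up to an additive $\eps$, deterministically, in $\mathrm{polylog}(m/\eps)/\eps^2$ rounds of polynomially many queries. The best previous bound was $\tO(m^{1/3}/\eps^{2/3})$ rounds, and it used randomization.

We then give $\NC$ algorithms for constraints of the form $Ax\in\mP$, where $A$ is a non-negative matrix and $\mP$ is an arbitrary polymatroid. This form includes packing constraints and intersections of any number of polymatroids. The approximation is $1-\eps$ for linear objectives, $1-1/e-\eps$ for monotone DR-submodular objectives, and $1/e-\eps$ for non-monotone ones. The algorithm of Ene, Nguy\~{\^{e}}n and Vladu for a single polymatroid is parallel only in its queries to the objective. We also extend the $\NC$ approximation scheme for mixed packing and covering LPs to polymatroid and contrapolymatroid constraints.

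The main tool is an explicit perturbation with polynomial support that makes the greedy algorithm stable for all submodular functions at once.
\end{abstract}

\section{Introduction}

A function $h$ on the subsets of a finite set $V$ is submodular if $h(S)+h(T)\ge h(S\cup T)+h(S\cap T)$ for all $S,T\subseteq V$. Such functions have two roles in optimization. As objectives, they model coverage, cuts and information. As constraints, they define \emph{polymatroids}: a monotone submodular function $r$ with $r(\emptyset)=0$ gives the polytope
\[
\mP(r)=\Big\{z\in\R_+^V : \sum_{j\in S}z_j\le r(S)\ \text{ for all } S\subseteq V\Big\}.
\]
Examples include matroid polytopes, the demands that a network can serve from one source, and the rate regions of Gaussian multiple-access channels.

Balkanski and Singer \cite{BS18} began the study of how many rounds of queries are needed to maximize a submodular objective. Polylogarithmically many rounds are now known to suffice for packing constraints \cite{CQ19a,ENV19} and for a matroid constraint \cite{BRS19,CQ19b,ENV19}. Ene, Nguy\~{\^{e}}n and Vladu \cite{ENV19} treat continuous diminishing returns (DR-submodular) objectives, under either packing constraints or a general polymatroid. Their packing algorithms are $\NC$ algorithms, in the tradition of parallel solvers for positive LPs \cite{LN93,Young01,MRWZ16}. Their polymatroid algorithm queries the objective in few rounds, but its use of $r$ is sequential. They identify the obstacle: just to test whether a vector belongs to $\mP(r)$, one has to solve a general instance of submodular function minimization.

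Later work showed that this obstacle is real. Exact minimization on $m$ elements, with polynomially many queries, needs $\widetilde\Omega(m^{1/3})$ rounds when the values are integers in $[-m,m]$ \cite{CCK21}, and $\widetilde\Omega(m)$ rounds in general \cite{CGJS22}. For an additive error $\eps$ and values in $[-1,1]$, Chakrabarty, Chen and Khanna \cite{CCK21} proved a lower bound of $\widetilde\Omega(1/\eps)$ rounds, and asked whether a polynomial dependence on $m$ is needed as well. The best upper bound that we know of is $\tO(m^{1/3}/\eps^{2/3})$, by a randomized algorithm of Chakrabarty, Graur, Jiang and Sidford \cite{CGJS23}. It applies to every convex function that is Lipschitz in $\ell_\infty$, and for that class the factor $m^{1/3}$ is necessary \cite{Nem94}.

Better bounds are known in special cases, such as functions with a sparse minimizer \cite{GJS23} and the intersection of two matroids \cite{BT25}. Iterative peeling approximates the densest set of a supermodular function in a number of passes that depends on a width parameter \cite{CQT22}. None of these results gives a parallel algorithm for general polymatroids.

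\subsection{Our techniques and contributions}

We show that the obstacle disappears once an error $\eps$ is allowed, and that randomness is not needed. This lets us put the two kinds of constraints studied in \cite{ENV19} into one model, $Ax\in\mP(r)$, and solve it in $\NC$. Taking $r(S)=|S|$ gives packing constraints, and taking $A=I$ gives a polymatroid. Stacking several matrices and taking the direct sum of the functions gives any intersection of such constraints.

The basic parallel operation on a submodular function is the greedy algorithm. It sorts the elements by a vector $\theta$ of priorities and gives each element its marginal value on the elements before it. This takes one round. It is natural to raise the priority of every element that receives too little, and to lower the priority of every element that receives too much. The difficulty is that an arbitrarily small change in $\theta$ can change the greedy vector completely.

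The usual remedy is to add independent noise to the priorities \cite{KV05,DBW12,CGJS23}. For a suitable noise, the expected greedy vectors are the weighted Shapley values \cite{MSS92}. These are averages over all $m!$ orders, so they are estimated by sampling.

Our main idea is a noise distribution whose seed has only $O(\log m)$ bits. We write the name of each element as a short vector of digits, lift this vector to a paraboloid, and use a random \emph{linear function} of the lifted point as the noise. The lifted points are in convex position. Therefore, for each element, there is a short translation of the seed that moves this element ahead of \emph{all} the others. By submodularity, moving ahead can only increase its marginal value. A short translation changes the probability of a seed by at most a constant factor, so a unit change in priority changes the expected marginal value by at most a constant factor. We do not try to approximate the averages given by independent noise. We only reproduce their stability.

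With this stability, the natural update of the priorities becomes a contraction in $\ell_\infty$ after a small discount. The update resembles matrix scaling and proportional allocation \cite{AZM18}, and the contraction argument is the classical one for order-preserving maps \cite{CT80}. An approximate fixed point gives an approximate minimizer of a submodular function. It also gives every coordinate of Fujishige's lexicographically optimal base \cite{Fuj80} to within a factor $1\pm\eps$.

Finally, we use this base to define a softmax function for the exponentially many constraints of a polymatroid. The resulting prices are functions of the \emph{water levels} that Hathcock, Jin, Patton, Sarkar and Zlatin \cite{HJPSZ24} used for online assignment. We feed them to the multiplicative updates of \cite{Young01,MRWZ16}. For DR-submodular objectives we use the idea of \cite{ENV19} of evaluating the gradient at an upper bound on the next iterate.

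\subsection{Our results}

We call an algorithm an $\NC$ algorithm if it is \emph{deterministic}, its work is polynomial in the dimensions and $1/\eps$, and its depth is polynomial in the logarithms of the dimensions and $1/\eps$. Calls to every oracle count towards both. The notation $\tO$ hides factors that are polylogarithmic in the dimensions and $1/\eps$.

\begin{theorem}\label{thm:sfm}
For every $\eps>0$, there is an $\NC$ algorithm that, given a value oracle for a submodular function $h:2^{[m]}\to[-1,1]$, has the following guarantees:
\begin{itemize}
\item It returns a set $S$ with $h(S)\le\min_T h(T)+\eps$;
\item It uses $O\big(\eps^{-2}\log^4 m\,\log(\eps^{-1}\log m)\big)$ rounds of $\tO(m^4)$ queries.
\end{itemize}
\end{theorem}

This rules out the lower bound, polynomial in $m$, that was asked about in \cite{CCK21}. It also shows that a submodular function with integer values in $[-B,B]$ can be minimized exactly and deterministically in $\tO(B^2)$ rounds.

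Our results for polymatroid constraints are the next two theorems. They make no assumption on the magnitudes of the matrix entries, of the values of the set functions, or of the gradient.

\begin{theorem}\label{thm:max}
For every $\eps>0$, there is an $\NC$ algorithm for maximizing a DR-submodular function $f:[0,1]^n\to\R_+$ subject to $Ax\in\mP(r)$, given $A\in\R_+^{m\times n}$ and oracles for $r$, $f$ and $\nabla f$, with the following guarantees:
\begin{itemize}
\item The solution is feasible, and the approximation is $1-\eps$ if $f$ is linear, $1-1/e-\eps$ if $f$ is monotone, and $1/e-\eps$ in general;
\item It uses $O(\eps^{-2}\log^3(mn/\eps))$ rounds of queries to $f$ and $\nabla f$;
\item Its depth, including the queries to $r$, is $\tO(\eps^{-6})$.
\end{itemize}
\end{theorem}

The approximation factors for DR-submodular functions are those of \cite{ENV19}, and as in that paper, determinism is relative to the oracles for $f$ and $\nabla f$. The linear case includes approximate membership in a polymatroid and the weighted intersection of any number of polymatroids.

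A monotone supermodular function $\rho$ with $\rho(\emptyset)=0$ defines the \emph{contrapolymatroid} $\mQ(\rho)=\{z\ge0:\sum_{j\in S}z_j\ge\rho(S)\text{ for all }S\}$.

\begin{theorem}\label{thm:mixed}
For every $\eps>0$, there is an $\NC$ algorithm that, given non-negative matrices $A,C$ and value oracles for $r,\rho$, has the following guarantees:
\begin{itemize}
\item It returns $x\ge0$ with $Ax\in(1+\eps)\mP(r)$ and $Cx\in\mQ(\rho)$, or correctly reports that no $x\ge0$ satisfies $Ax\in\mP(r)$ and $Cx\in\mQ(\rho)$;
\item Its depth is $\tO(\eps^{-8})$.
\end{itemize}
\end{theorem}

When $r$ and $\rho$ are modular, this is the mixed packing and covering problem solved by Young \cite{Young01}. Both theorems rest on the following result. The lexicographically optimal base is defined in Section~\ref{sec:prelim}; for $z=\one$ it is the base of minimum Euclidean norm.

\begin{theorem}\label{thm:levels}
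Let $\Lambda\ge\max\{m,2\}$, and suppose that all the numbers $r(\{j\})$ and $z_j$ lie in $[1/\Lambda,\Lambda]$. Let $b^*$ be the lexicographically optimal base of $r$ for the weights $z$. For every $\eps>0$, there is a deterministic algorithm with the following guarantees:
\begin{itemize}
\item It returns a base $b$, as a convex combination of greedy vectors, with $|b_j-b_j^*|\le\eps b_j^*$ for every $j$;
\item It uses $O(\eps^{-2}\log^6(\Lambda/\eps))$ rounds. Each round has work $\mathrm{poly}(m,\log(\Lambda/\eps))$ and depth polylogarithmic in that work.
\end{itemize}
\end{theorem}

We have not optimized the powers of $1/\eps$, but some polynomial dependence is necessary. For Theorem~\ref{thm:sfm} this is the $\widetilde\Omega(1/\eps)$ bound above. Theorems~\ref{thm:max} and~\ref{thm:mixed} with $\eps=\Theta(1/n)$ give the exact size of a largest common independent set of two matroids, which needs $\widetilde\Omega(n^{1/3})$ rounds \cite[Theorem~2]{CCK21}.

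\section{Preliminaries}\label{sec:prelim}

We work on a PRAM in which an oracle call or an operation on real numbers (arithmetic, comparison, floor, $\exp$, $\ln$) takes one step. We assume that $\eps$ is below a small absolute constant, and we prove the theorems with errors $O(\eps)$.

\medskip
{\bf Basic notation.} We write $V=[m]$, $z(S)=\sum_{j\in S}z_j$ and $r(j)=r(\{j\})$. The $j$-th basis vector is $e_j$. We let $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Inequalities, floors, powers, products $x\circ y$ and maxima $x\vee y$ of vectors are coordinate-wise.

\medskip
{\bf Bases and greedy vectors.} Let $h$ be submodular with $h(\emptyset)=0$. A \emph{base} of $h$ is a vector $b$ with $b(S)\le h(S)$ for all $S$ and $b(V)=h(V)$. A set $S$ is \emph{$b$-tight} if $b(S)=h(S)$. Given $\theta\in\R^V$, sort $V$ by decreasing $\theta_j$, breaking ties by index, and let $S_j$ be the set of elements before $j$. The \emph{greedy vector} $g(\theta)$ has coordinates $g_j(\theta)=h(S_j\cup\{j\})-h(S_j)$.

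We use the following standard facts \cite{Fuj05}. The vector $g(\theta)$ is a base, and every prefix of the order is tight for it. The polymatroid $\mP(r)$ consists of the non-negative vectors that are dominated by a base of $r$. If $\rho$ has ground set $U$, then $\bar\rho(S)=\rho(U)-\rho(U\setminus S)$ is monotone and submodular, and $\mQ(\rho)$ consists of the vectors that dominate a base of $\bar\rho$. For $z\ge0$ we write $\|z\|_r=\min\{t\ge0:z\in t\mP(r)\}$.

\begin{lemma}\label{lem:uncross}
If $b,b'$ are bases of $h$, $S$ is $b$-tight and $T$ is $b'$-tight, then $b(S\setminus T)\ge b'(S\setminus T)$.
\end{lemma}
\begin{proof}
We have $b(S\setminus T)\ge h(S)-h(S\cap T)\ge h(S\cup T)-h(T)\ge b'(S\setminus T)$.
\end{proof}

{\bf Water levels.} Suppose that $r(j)>0$ and $z_j>0$ for all $j$. Fujishige \cite{Fuj80} showed that $r$ has a unique base $b^*=b^*(z)>0$ such that, with
\[
w_j=w_j(z)=z_j/b^*_j,
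\]
every set $\{j:w_j\ge t\}$ is $b^*$-tight. This is the \emph{lexicographically optimal base}, and the $w_j$ are the \emph{water levels} \cite{HJPSZ24}. We call $(r,z)$ \emph{$\Lambda$-bounded} if it satisfies the hypothesis of Theorem~\ref{thm:levels}. The following properties are known; we include the short proofs.

\begin{lemma}\label{lem:water}
\begin{itemize}
\item[(a)] If $\varphi$ is non-decreasing, then $b^*$ maximizes $\sum_j\varphi(w_j)b_j$ over all bases $b$.
\item[(b)] If $z\le z'$, then $w(z)\le w(z')$.
\item[(c)] We have $\max_jw_j=\|z\|_r$.
\item[(d)] If $(r,z)$ is $\Lambda$-bounded, then $\Lambda^{-2}\le w_j\le\Lambda^3$ and $b_j^*\ge\Lambda^{-4}\ge\Lambda^{-6}r(V)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The vector $\varphi(w)$ is a multiple of $\one$ plus a non-negative combination of indicators of $b^*$-tight sets.

(b) Otherwise, for some $t>0$, the sets $S=\{j:w_j(z)\ge t\}$ and $T=\{j:w_j(z')\ge t\}$ have $S\setminus T\ne\emptyset$. On $S\setminus T$ we have $b_j^*(z)\le z'_j/t<b_j^*(z')$, which contradicts Lemma~\ref{lem:uncross}.

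(c) We have $z\le(\max_jw_j)b^*$, with equality on the tight set where $w$ is largest.

(d) We have $w_j\ge z_j/r(j)\ge\Lambda^{-2}$ and $\|z\|_r\le\sum_jz_j/r(j)\le\Lambda^3$. Finally, $b_j^*=z_j/w_j$ and $r(V)\le\Lambda^2$.
\end{proof}

{\bf The softmax function of a polymatroid.} Let $p\ge2$ and $\alpha\in\{p,-p\}$. For a base $b>0$, define
\[
\sm_\alpha(z,b)=\Big(\sum_j\frac{b_j}{r(V)}\Big(\frac{z_j}{b_j}\Big)^{\alpha}\Big)^{1/\alpha},\qquad
\sm_\alpha(z)=\sm_\alpha(z,b^*(z)),\qquad
y_\alpha(z)=\frac{1}{r(V)}\Big(\frac{w(z)}{\sm_\alpha(z)}\Big)^{\alpha-1}.
\]
The \emph{price vector} $y_\alpha(z)$ is the gradient of $\sm_\alpha(\cdot,b)$ at $z$ when $b$ is held fixed at $b^*(z)$.

\begin{lemma}\label{lem:soft}
\begin{itemize}
\item[(a)] For every base $b>0$, $\sm_p(z)\le\sm_p(z,b)$ and $\sm_{-p}(z)\ge\sm_{-p}(z,b)$. In particular, $\sm_{\pm p}(z)$ is non-decreasing in $z$ and homogeneous of degree one.
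\item[(b)] For every base $b$, $\ip{y_p(z)}{b}\le1\le\ip{y_{-p}(z)}{b}$.
\item[(c)] If $(r,z)$ is $\Lambda$-bounded, then $\sm_p(z)\le\|z\|_r\le\Lambda^{6/p}\sm_p(z)$ and $\min_jw_j\ge\Lambda^{-6/p}\sm_{-p}(z)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For both signs of $\alpha$, the function $b\mapsto\sum_jz_j^\alpha b_j^{1-\alpha}$ is convex. Its partial derivative $(1-\alpha)w_j^\alpha$ at $b^*$ is a decreasing function of $w_j$. By Lemma~\ref{lem:water}(a), $b^*$ minimizes the linearization over the bases, and so it minimizes the function.

(b) Draw $j$ with probability $b_j^*/r(V)$. Then $\ip{y_\alpha}{b^*}=\E[w_j^{\alpha-1}]/(\E[w_j^\alpha])^{(\alpha-1)/\alpha}$. By Jensen's inequality, this is at most $1$ for $\alpha=p$ and at least $1$ for $\alpha=-p$. By Lemma~\ref{lem:water}(a), $b^*$ maximizes $\ip{y_p}{b}$ and minimizes $\ip{y_{-p}}{b}$.

(c) The number $\sm_\alpha(z)^\alpha$ is an average of the $w_j^\alpha$ in which every weight is at least $\Lambda^{-6}$.
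\end{proof}

{\bf DR-submodular functions.} A continuously differentiable $f:[0,1]^n\to\R_+$ is DR-submodular if $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$. Such a function is concave along non-negative directions. Since $f(0)\ge0$, it satisfies $f(tx)\ge tf(x)$ for $t\in[0,1]$ and $f(x)\le\sum_if(x_ie_i)$.

\begin{lemma}[\cite{CJV15}, Lemma~7]\label{lem:cjv}
If $f:[0,1]^n\to\R_+$ is DR-submodular, then $f(x\vee x^*)\ge(1-\|x\|_\infty)f(x^*)$ for all $x,x^*\in[0,1]^n$.
\end{lemma}

\section{A stable perturbation with polynomial support}\label{sec:noise}

In this section we construct the perturbation on which all of our algorithms rely. We write
\[
\theta'\succeq_j\theta\qquad\text{if}\qquad\theta'_j-\theta_j\ge\theta'_k-\theta_k\ \text{ for all }k\in V.
\]
A function $\phi$ on $\Z^V$ is \emph{$j$-increasing} if $\theta'\succeq_j\theta$ implies $\phi(\theta')\ge\phi(\theta)$. It is \emph{$j$-decreasing} if $-\phi$ is $j$-increasing. When $\theta'\succeq_j\theta$, every element that precedes $j$ in the order of $\theta'$ also precedes it in the order of $\theta$. Hence, for every submodular function, \emph{the coordinate $g_j$ of the greedy vector is $j$-increasing}. This is the only property of greedy vectors that we need in this section.

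\begin{lemma}\label{lem:noise}
For every $\gamma\in(0,1/2]$ there is an explicit random vector $\xi\in\Z^V$, whose distribution depends only on $m$ and $\gamma$, such that:
\begin{itemize}
\item[(a)] $\xi$ takes $O(m^2\log^3(m/\gamma))$ values, and $-\xi$ has the same distribution as $\xi$;
\item[(b)] $\|\xi\|_\infty\le W-1$ always, where $W=O(\log^4(m/\gamma))$;
\item[(c)] $\E\,\phi(\xi+e_j)\le2\,\E\,\phi(\xi)+\gamma$ for every $j$ and every $j$-increasing $\phi:\Z^V\to[0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $L$ be the least positive integer with $2^L\ge18mL^2/\gamma$, so that $L=O(\log(m/\gamma))$. Let $q=3L$, and let $d$ be the least positive integer with $q^d\ge m$. Then $q^d\le qm$ and $d\le L$. Let $a_k\in\{0,\dots,q-1\}^d$ be the vector of digits of $k-1$ in base $q$.

A \emph{seed} is a pair $\omega=(\sigma,\nu)\in\Z^d\times\Z$. Its size is $|\omega|=\max\{\lceil\|\sigma\|_\infty/q\rceil,|\nu|\}$. We draw a seed of size at most $L$ with probability proportional to $2^{-|\omega|}$, and we set
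\[
\xi_k(\omega)=2\ip{\sigma}{a_k}-\nu\|a_k\|_2^2 .
\]
There are $n_\ell=(2\ell q+1)^d(2\ell+1)$ seeds of size at most $\ell$, and $n_L\le q^{2d+1}\le m^2q^3$. Also $\xi(-\omega)=-\xi(\omega)$ and $|\xi_k|\le3dLq^2$. This proves (a) and (b).

For (c), we first bound the probability that the seed has size exactly $L$. The normalizing constant is at least $n_1/2$, and $n_L\le L^{d+1}n_1$. Therefore
\[
\Pr[\,|\omega|=L\,]\le2^{1-L}L^{d+1}\le2^{1-L}q^2m\le\gamma .
\]
Now fix $j$, and translate each seed $\omega=(\sigma,\nu)$ to $\omega'=(\sigma+a_j,\nu+1)$. For every $k$,
\[
\xi_k(\omega')-\xi_k(\omega)=2\ip{a_j}{a_k}-\|a_k\|_2^2=\|a_j\|_2^2-\|a_j-a_k\|_2^2 .
\]
The $a_k$ are distinct integer vectors, so coordinate $j$ gains at least $1$ more than any other coordinate. Thus $\xi(\omega')\succeq_j\xi(\omega)+e_j$, and $\phi(\xi(\omega)+e_j)\le\phi(\xi(\omega'))$. Moreover $|\omega'|\le|\omega|+1$, so $\Pr[\omega]\le2\Pr[\omega']$ whenever $|\omega|<L$. Since the translation is injective,
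\[
\E\,\phi(\xi+e_j)\le\gamma+\sum_{|\omega|<L}2\Pr[\omega']\,\phi(\xi(\omega'))\le\gamma+2\,\E\,\phi(\xi).\qedhere
\]
\end{proof}

To pass to real priorities, we round all coordinates with one common threshold. Let $\zeta$ be uniform in $[0,1)$ and independent of $\xi$. For $\theta\in\R^V$, define
\[
X(\theta)=\lfloor\theta+\zeta\one\rfloor+\xi,\qquad\text{so that}\qquad\|X(\theta)-\theta\|_\infty\le W.
\]
The vector $\lfloor\theta+\zeta\one\rfloor$ takes at most $m+1$ values, and we find them and their probabilities by sorting the fractional parts of $\theta$. We can therefore list the distribution of $X(\theta)$ and compute all of its greedy vectors in one round of $O(m^4\log^3(m/\gamma))$ queries. \emph{Our algorithms compute every expectation over $X(\theta)$ exactly in this way, and use no random bits.}

\begin{lemma}\label{lem:stable}
Let $\phi:\Z^V\to[0,1]$ and $\ell(\theta)=\ln\big(\gamma+\E\,\phi(X(\theta))\big)$. If $\phi$ is $j$-increasing, then for all $\theta,\Delta\in\R^V$,
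\[
\ell(\theta+\Delta)-\ell(\theta)\le2\big(\Delta_j-\min_k\Delta_k\big).
\]
If $\phi$ is $j$-decreasing, the same inequality holds for $-\ell$.
\end{lemma}
\begin{proof}
Suppose that $\phi$ is $j$-increasing. For $y\in\Z^V$, let $\beta(y)=\gamma+\E\,\phi(y+\xi)$. The function $\beta$ is $j$-increasing, and Lemma~\ref{lem:noise}(c), applied to $\phi(y+\cdot)$, gives
\begin{equation}\label{eq:double}
\beta(y+e_j)\le2\beta(y).
\end{equation}
Let $\bar\beta(\theta)=\int_0^1\beta(\lfloor\theta+\zeta\one\rfloor)\,d\zeta=e^{\ell(\theta)}$. A $j$-increasing function satisfies $\beta(y+\one)=\beta(y)$, so the integrand has period $1$ in $\zeta$. Hence $\bar\beta$ is unchanged when a real multiple of $\one$ is added to $\theta$. It is also non-increasing in each $\theta_k$ with $k\ne j$. With $\lambda=\Delta_j-\min_k\Delta_k$, it follows that $\bar\beta(\theta+\Delta)\le\bar\beta(\theta+\lambda e_j)$.

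It remains to show that $\bar\beta(\theta+\lambda e_j)\le e^{2\lambda}\bar\beta(\theta)$. By splitting the step, we may assume $\lambda\le1$. Write $y_\zeta=\lfloor\theta+\zeta\one\rfloor$. For $\zeta,\zeta'\in[0,1)$, the difference $y_{\zeta'}-y_\zeta$ lies in $\{0,1\}^V$ or in $\{0,-1\}^V$, so $y_{\zeta'}+e_j\succeq_jy_\zeta$. By \eqref{eq:double}, $\beta(y_\zeta)\le2\beta(y_{\zeta'})$. Averaging over $\zeta'$ gives $\beta(y_\zeta)\le2\bar\beta(\theta)$ for every $\zeta$.

Adding $\lambda e_j$ to $\theta$ replaces $y_\zeta$ by $y_\zeta+e_j$ on a set of measure $\lambda$, and changes nothing elsewhere. On that set, by \eqref{eq:double}, the integrand grows by at most $\beta(y_\zeta)\le2\bar\beta(\theta)$. Thus $\bar\beta(\theta+\lambda e_j)\le(1+2\lambda)\bar\beta(\theta)$, as required.

If $\phi$ is $j$-decreasing, then $y\mapsto\phi(-y)$ is $j$-increasing. Let $\ell'$ be the corresponding function. For almost every $\zeta$ we have $-\lfloor\theta+\zeta\one\rfloor=\lfloor-\theta+(1-\zeta)\one\rfloor$, so $-X(\theta)$ is distributed as $X(-\theta)$. Hence $\ell(\theta)-\ell(\theta+\Delta)=\ell'(-\theta)-\ell'(-\theta-\Delta)$, and the first case applies.
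\end{proof}

\section{Submodular minimization}\label{sec:sfm}

In this section we prove Theorem~\ref{thm:sfm}.

\medskip
{\bf High level overview of the approach.} Every base $b$ of $h$ certifies that $\min_Sh(S)\ge\sum_j\min\{b_j,0\}$. We look for priorities under which the positive and negative parts of each element's marginal value nearly cancel in expectation. An element may keep a negative balance only if its priority is very high, and a positive balance only if its priority is low. A threshold between these two groups then gives a set whose value matches the certificate. We find the priorities with Algorithm~\ref{alg:balance}, in which $R_j(\theta)$ measures the surplus of element $j$ on a logarithmic scale.

\begin{algorithm}[ht]
\caption{$\textsc{Balance}(R,\kappa)$, for a map $R:\R^V\to\R^V$ and $\kappa\in(0,1]$.}
\label{alg:balance}
\begin{algorithmic}[1]
\State $\theta\gets0$
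\While{$\|R(\theta)+\kappa\theta\|_\infty>\eps$}
\State $\theta\gets(4\theta-R(\theta))/(4+\kappa)$
\EndWhile
\State \Return $\theta$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:balance}
Suppose that $R_j(\theta+\Delta)-R_j(\theta)\le4(\Delta_j-\min_k\Delta_k)$ for all $j,\theta,\Delta$. Then Algorithm~\ref{alg:balance} stops after $O(\kappa^{-1}\log(2+\|R(0)\|_\infty/\eps))$ iterations.
\end{lemma}
\begin{proof}
Applying the hypothesis to $(\theta,\Delta)$ and to $(\theta+\Delta,-\Delta)$ gives
\[
4\min_k\Delta_k\le4\Delta_j-\big(R_j(\theta+\Delta)-R_j(\theta)\big)\le4\max_k\Delta_k .
\]
So the update is a contraction in $\ell_\infty$ with factor $4/(4+\kappa)$. It moves $\theta$ by $-(R(\theta)+\kappa\theta)/(4+\kappa)$. Therefore $\|R(\theta)+\kappa\theta\|_\infty$ shrinks by the factor $4/(4+\kappa)$ in every iteration.
\end{proof}

By subtracting $h(\emptyset)$ and halving, we may assume that $h(\emptyset)=0$. Let $\gamma=1/(4m)$, and define
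\[
P_j(\theta)=2\gamma+\E\big[g_j(X(\theta))^+\big],\qquad
Q_j(\theta)=2\gamma+\E\big[g_j(X(\theta))^-\big],\qquad
R_j(\theta)=\ln\frac{P_j(\theta)}{Q_j(\theta)} .
\]
The algorithm sets $K=W/\eps$ and $\kappa=\eps/K$, and computes $\theta=\textsc{Balance}(R,\kappa)$. It returns the best set among all prefixes of the orders in the support of $X(\theta)$, including the empty prefix.

\medskip
{\bf Analysis of the number of iterations.} The functions $g_j^+/2$ and $g_j^-/2$ take values in $[0,1]$. The first is $j$-increasing and the second is $j$-decreasing. By Lemma~\ref{lem:stable}, $R$ satisfies the hypothesis of Lemma~\ref{lem:balance}. We have $\|R(0)\|_\infty\le\ln(4m+1)$ and $1/\kappa=O(\eps^{-2}\log^4m)$, which gives the bound in Theorem~\ref{thm:sfm}. Apart from the queries, an iteration only sorts and adds polynomially many numbers.

\medskip
{\bf Analysis of the approximation guarantee.}

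\begin{lemma}
The returned set has value at most $\min_Sh(S)+11\eps$.
\end{lemma}
\begin{proof}
The positive entries of a base sum to at most $1$, and all its entries sum to $h(V)\ge-1$. So every base has $\ell_1$ norm at most $3$, and $\sum_j(P_j+Q_j)\le4$. The vector $b=P-Q=\E\,g(X(\theta))$ is a base.

Write $X=X(\theta)$. Let $t$ be uniform in $[0,K]$, and let $\psi(a)=\Pr[t<a]$, which is a $(1/K)$-Lipschitz function of $a$. The set $\{j:X_j>t\}$ is a prefix, so it is $g(X)$-tight. Hence
\[
\E\,h(\{j:X_j>t\})=\E\sum_jg_j(X)\psi(X_j)\le\sum_jb_j\psi(\theta_j)+\frac{3W}{K}.
\]
We claim that $b_j\psi(\theta_j)\le\min\{b_j,0\}+2\eps(P_j+Q_j)$ for every $j$. If $b_j>0$ and $\theta_j\le0$, or if $b_j\le0$ and $\theta_j\ge K$, then $b_j\psi(\theta_j)=\min\{b_j,0\}$. In the other two cases we use $|R_j+\kappa\theta_j|\le\eps$:
\begin{itemize}
\item If $b_j>0$ and $\theta_j>0$, then $R_j\le\eps$, and so $b_j=P_j(1-e^{-R_j})\le\eps P_j$.
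\item If $b_j\le0$ and $\theta_j<K$, then $R_j\ge-2\eps$, and so $-b_j=Q_j(1-e^{R_j})\le2\eps Q_j$.
\end{itemize}
This proves the claim. Thus the expected value of the prefix is at most $\sum_j\min\{b_j,0\}+8\eps+3\eps$. Finally, $\sum_j\min\{b_j,0\}\le b(S)\le h(S)$ for every $S$.
\end{proof}

\section{Water levels of a polymatroid}\label{sec:levels}

In this section we prove Theorem~\ref{thm:levels}. Let $\gamma=\eps\Lambda^{-5}$, and define
\[
\tilde b_j(\theta)=\gamma r(j)+\E\,g_j(X(\theta)),\qquad R_j(\theta)=\ln\big(\tilde b_j(\theta)/z_j\big),
\]
where $g$ is now the greedy vector of $r$. By Lemma~\ref{lem:water}(d), $\gamma r(j)\le\eps b_j^*$. Let
\[
J=\lceil4\ln\Lambda/\eps\rceil,\qquad\delta=\eps/J,\qquad\kappa=\delta/(2W).
\]
The algorithm computes $\theta=\textsc{Balance}(R,\kappa)$ and returns $b=\E\,g(X(\theta))$.

\medskip
{\bf Analysis of the number of iterations.} The function $g_j/r(j)$ is $j$-increasing and takes values in $[0,1]$, so Lemmas~\ref{lem:stable} and~\ref{lem:balance} apply. We have $\|R(0)\|_\infty=O(\log(\Lambda/\eps))$ and $1/\kappa=O(\eps^{-2}\log^5(\Lambda/\eps))$. So there are $O(\eps^{-2}\log^6(\Lambda/\eps))$ iterations.

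\medskip
{\bf Analysis of the approximation guarantee.} Let $\tau=\kappa\theta$. The stopping condition says that
\begin{equation}\label{eq:stop}
e^{-\eps-\tau_k}z_k\le\tilde b_k\le e^{\eps-\tau_k}z_k\qquad\text{for all }k.
\end{equation}
We show that $e^{\tau_j}$ is close to the water level $w_j$. If it were not, the weight of the level sets of $\tau$ would grow geometrically for too many steps. Arguments of this kind have been used for locally balanced orientations of graphs \cite{SW20,CHR25}.

\begin{lemma}\label{lem:pointwise}
For every $j$, we have $|\tau_j-\ln w_j|\le4\eps$.
\end{lemma}
\begin{proof}
Let $\lambda=\ln w_j$ and $U(t)=\{k:\tau_k\ge t\}$. For each outcome $X$ of $X(\theta)$ and each $t$, the set $Y=\{k:\kappa X_k\ge t-\delta/2\}$ is $g(X)$-tight. Since $\|\kappa X-\tau\|_\infty\le\delta/2$, it satisfies $U(t)\subseteq Y\subseteq U(t-\delta)$. Note also that $z(V)\le\Lambda^3z_j<e^{\eps J}z_j$.

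Suppose that $\tau_j>\lambda+4\eps$. The set $T=\{k:w_k>w_j\}$ is $b^*$-tight, so Lemma~\ref{lem:uncross} gives $g(X)(Y\setminus T)\ge b^*(Y\setminus T)$. Both vectors are non-negative. Taking expectations, we get
\[
\tilde b(U(t-\delta)\setminus T)\ge b^*(U(t)\setminus T).
\]
By \eqref{eq:stop}, the left side is at most $e^{\eps+\delta-t}z(U(t-\delta)\setminus T)$. By the definition of $T$, the right side is at least $e^{-\lambda}z(U(t)\setminus T)$. As $\delta\le\eps$, we obtain
\[
z(U(t-\delta)\setminus T)\ge e^{\eps}z(U(t)\setminus T)\qquad\text{for all }t\ge\lambda+3\eps.
\]
We have $j\in U(\lambda+4\eps)\setminus T$. Applying the inequality $J$ times gives $z(V)\ge e^{\eps J}z_j$, a contradiction.

Suppose instead that $\tau_j<\lambda-4\eps$. The set $S=\{k:w_k\ge w_j\}$ is $b^*$-tight, so Lemma~\ref{lem:uncross} gives $b^*(S\setminus Y)\ge g(X)(S\setminus Y)$. Taking expectations and using $\gamma r(k)\le\eps b_k^*$, we get
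\[
e^\eps\,b^*(S\setminus U(t))\ge\tilde b(S\setminus U(t-\delta)).
\]
The left side is at most $e^{\eps-\lambda}z(S\setminus U(t))$, and the right side is at least $e^{-\eps-t}z(S\setminus U(t-\delta))$. Thus
\[
z(S\setminus U(t))\ge e^\eps z(S\setminus U(t-\delta))\qquad\text{for all }t\le\lambda-3\eps.
\]
We have $j\in S\setminus U(\lambda-4\eps)$, and $J$ applications give the same contradiction.
\end{proof}

By \eqref{eq:stop} and Lemma~\ref{lem:pointwise}, $\tilde b_j$ is within a factor $e^{5\eps}$ of $b_j^*$. Since $0\le\tilde b_j-b_j\le\eps b_j^*$, Theorem~\ref{thm:levels} follows.

\section{Maximization with polymatroid packing constraints}\label{sec:max}

In this section we prove Theorem~\ref{thm:max}.

\medskip
{\bf High level overview of the approach.} The constraint $Ax\in\mP(r)$ says that $Ax\le b$ for some base $b$. It is therefore a packing constraint in which we may choose the capacities. In each iteration we choose the capacities that minimize the softmax of the current load, and we take one step of a packing algorithm. By Lemma~\ref{lem:soft}(a), choosing the capacities again after the step can only lower the softmax. By Lemma~\ref{lem:soft}(b), the prices are valid against every feasible solution, whichever base that solution uses.

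\medskip
{\bf Preprocessing.} We include the constraints $x\le\one$ among the rows, by taking the direct sum of $r$ with the function $|S|$, and we let $m$ be the new number of rows. A row with $r(j)=0$ forces its variables to be zero, and we delete the row and those variables. Let
\[
\mu_i=\min_{j:A_{ji}>0}\frac{r(j)}{A_{ji}},\qquad u^0=\frac{\eps}{mn}\,\mu .
\]
Every feasible $x$ satisfies $x\le\mu\le\one$. The vector $(r(j)/m)_j$ lies in $\mP(r)$, so $\|Au^0\|_r\le\eps$. Call a positive number \emph{moderate} if it and its inverse are at most $(mn/\eps)^{O(1)}$. The following lemma removes the dependence on the sizes of the numbers. We prove it in Appendix~\ref{app}.

\begin{lemma}\label{lem:scale}
In $\NC$ we can construct a matrix $A'$ with $2m$ rows and an oracle for a polymatroid $\mP(r')$ such that all the numbers $r'(j)$ and $A'_{ji}\mu_i$ are moderate and, for every $x\ge0$,
\[
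\frac{\|Ax\|_r}{1+\eps}\le\|A'x\|_{r'}\le(1+\eps)\|Ax\|_r\qquad\text{and}\qquad\max_i\frac{x_i}{\mu_i}\le\|A'x\|_{r'}.
\]
\end{lemma}

From now on $A$ and $r$ denote $A'$ and $r'$, while $m$, $\mu$ and $u^0$ keep their values. The optimum value drops by at most a factor $1+\eps$, and $\|Au^0\|_r\le2\eps$. There is a moderate $\Lambda$ such that $(r,Au)$ is $\Lambda$-bounded whenever $u^0\le u\le2\mu$. Let
\[
p=12\ln\Lambda/\eps,\qquad N(u)=\sm_p(Au),\qquad\pi(u)=A^\top y_p(Au).
\]
For $u$ in this range, Lemma~\ref{lem:soft} gives
\begin{equation}\label{eq:N}
N(u)\le\|Au\|_r\le(1+\eps)N(u),\qquad\ip{\pi(u)}{x}\le\|Ax\|_r\quad\text{for all }x\ge0.
\end{equation}
Since $\sm_\alpha(z)^\alpha=\sum_jz_jw_j^{\alpha-1}/r(V)$, an error $\delta$ in each $\ln w_j$ causes an error $O(\delta)$ in $\ln\sm_{\pm p}$ and an error $O(p\delta)$ in the logarithm of each price. We apply Theorem~\ref{thm:levels} with accuracy a small multiple of $\eps/p$. In depth $\tO(\eps^{-4})$, this gives estimates
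\[
N(u)\le\tilde N\le(1+\eps)N(u),\qquad\pi(u)\le\tilde\pi\le(1+\eps)\pi(u).
\]

{\bf The update step.} Fix $\eta\le1/p$. Given a vector $c\ge0$, the step $\textsc{Grow}(u,c)$ is the update of \cite{MRWZ16} with our prices:
\[
s_i=(1-\tilde\pi_i/c_i)^+\quad(s_i=0\text{ if }c_i=0),\qquad u'_i=(1+\eta s_i)u_i .
\]
We always start at $u^0$, and we take a step only when $\tilde N<1$. By \eqref{eq:N}, Lemma~\ref{lem:scale} and induction, every iterate satisfies
\begin{equation}\label{eq:range}
\|Au\|_r\le(1+\eps)^2\qquad\text{and}\qquad u^0\le u\le2\mu.
\end{equation}

\begin{lemma}\label{lem:step}
In every step, $N(u')-N(u)\le\ip{c}{u'-u}$.
\end{lemma}
\begin{proof}
Let $z=Au$ and $z'=Au'$. We use Jensen's inequality, and then $e^a\le1+a+a^2$ for $a=p\eta s_i\le s_i\le1$:
\[
\Big(\frac{z'_j}{z_j}\Big)^p\le\sum_i\frac{A_{ji}u_i}{z_j}(1+\eta s_i)^p\le1+p\sum_i\frac{A_{ji}}{z_j}(1+s_i)(u'_i-u_i).
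\]
Let $b=b^*(z)$ and $w=w(z)$. Note that $b_jw_j^p/(r(V)z_j)$ is the $j$-th coordinate of $N(u)^{p-1}y_p(z)$. By Lemma~\ref{lem:soft}(a),
\[
N(u')^p\le\sum_j\frac{b_jw_j^p}{r(V)}\Big(\frac{z'_j}{z_j}\Big)^p\le N(u)^p+pN(u)^{p-1}\sum_i\pi_i(1+s_i)(u'_i-u_i).
\]
By concavity of the $p$-th root, $N(u')-N(u)\le\sum_i\pi_i(1+s_i)(u'_i-u_i)$. If $s_i>0$, then $\pi_i\le\tilde\pi_i=c_i(1-s_i)$, and so $\pi_i(1+s_i)\le c_i$.
\end{proof}

\begin{lemma}\label{lem:count}
Consider $T$ consecutive steps with vectors $s^1,\dots,s^T$. Suppose that there are $x^*\ge0$ and vectors $v^1\ge\dots\ge v^T\ge0$ such that $0<\ip{v^1}{x^*}\le K\ip{v^T}{x^*}$ and
\[
\ip{v^t\circ s^t}{x^*}\ge\eps\ip{v^t}{x^*}\qquad\text{for all }t.
\]
Then $T=O\big(\log(mn/\eps)\log(2K)/(\eps\eta)\big)$.
\end{lemma}
\begin{proof}
By \eqref{eq:range} and $1+\eta s\ge e^{\eta s/2}$, every coordinate satisfies $\sum_ts_i^t\le B$, where $B=2\ln(2mn/\eps)/\eta$. Consider $T'$ consecutive steps, starting at $t_0$, during which $\ip{v^t}{x^*}\ge\frac12\ip{v^{t_0}}{x^*}$. Summing over these steps,
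\[
\frac{\eps T'}{2}\ip{v^{t_0}}{x^*}\le\sum_t\ip{v^{t_0}\circ s^t}{x^*}\le B\ip{v^{t_0}}{x^*}.
\]
So $T'\le2B/\eps$. The quantity $\ip{v^t}{x^*}$ can halve at most $\log_2K$ times.
\end{proof}

{\bf The algorithm.} Let $x^*$ be an optimal solution. We need a value $M$ with $M\le f(x^*)\le(1+\eps)M$. Let $M_0=\max_if(\mu_ie_i/2)$. A non-negative concave function on an interval is at most twice its value at the midpoint, so $f(x^*)\le\sum_if(x_i^*e_i)\le2nM_0$. The points $\mu_ie_i/(2m)$ are feasible, so $f(x^*)\ge M_0/m$. If $M_0=0$ we return $0$. Otherwise we try $O(\log(mn)/\eps)$ values of $M$ in parallel, discard the runs that exceed the iteration bound proved below, and return the best result. We analyze the run with a correct $M$.

We define a point $x(u)$, its value $F(u)=f(x(u))$, and a target $D(u)$ as follows:
\[
\begin{array}{lll}
\text{linear $f$:}&x(u)=u,&D(u)=M;\\
\text{monotone $f$:}&x(u)=\one-e^{-u},&D(u)=M-F(u);\\
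\text{general $f$:}&x(u)=\one-e^{-u},&D(u)=e^{-\|u\|_\infty}M-F(u).
\end{array}
\]
The substitution $\one-e^{-u}$ is that of measured continuous greedy \cite{FNS11}. Let $G(u)=(\nabla F(u))^+$. In the linear case $G$ is constant. Otherwise $G(u)=e^{-u}\circ(\nabla f(x(u)))^+$. In both cases $G$ is non-increasing in $u$.

\begin{algorithm}[ht]
\caption{Algorithm for maximizing $f$ subject to $Ax\in\mP(r)$.}
\label{alg:max}
\begin{algorithmic}[1]
\State $\eta\gets1/p$, \ $u\gets u^0$
\Loop
\State Compute $\tilde N$ and $\tilde\pi$ at $u$, and let $\bar u=(1+\eta)u$
\If{$\tilde N\ge1$ or $D(\bar u)\le\eps M$}
\State \Return $x(u)/(1+\eps)^3$
\EndIf
\State $c\gets G(\bar u)/\lambda$, where $\lambda=(1-2\eps)D(\bar u)$
\State $u\gets\textsc{Grow}(u,c)$
\EndLoop
\end{algorithmic}
\end{algorithm}

Since $x(u)\le u$, \eqref{eq:range} and Lemma~\ref{lem:scale} show that the output satisfies the original constraints, for every value of $M$.

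\medskip
{\bf Analysis of the approximation guarantee.} The output has value at least $F(u)/(1+\eps)^3$, so it suffices to bound $F(u)$.

\begin{lemma}
At termination, $F(u)/M$ is at least $1-O(\eps)$ in the linear case, $1-1/e-O(\eps)$ in the monotone case, and $1/e-O(\eps)$ in the general case.
\end{lemma}
\begin{proof}
Consider a step from $u$ to $u'\le\bar u$, and let $t=N(u)$ and $t'=N(u')$. Then $0\le t'-t\le\eta\le\eps$. Every coordinate $i$ that moves has $G_i(\bar u)>0$, and so $\partial_iF\ge G_i(\bar u)$ on the segment from $u$ to $u'$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:gain}
F(u')-F(u)\ge\lambda\ip{c}{u'-u}\ge\lambda(t'-t)\ge0.
\end{equation}
Initially $N\le2\eps$. If the algorithm stops with $\tilde N\ge1$, then the final value of $N$ lies in $[1-\eps,1+\eps]$. This proves the linear case.

In the other two cases, consider an iterate $u$ with $t=N(u)<1$, and let $x=x(u)$. By concavity of $1-e^{-a}$, we have $x(\bar u)=x+\eta d$ for some $0\le d\le x$. The point $d/2$ is feasible, so
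\[
F(\bar u)-F(u)\le\eta\ip{\nabla f(x)}{d}\le\eta\ip{\nabla f(d)}{d}\le\eta f(d)\le2\eta f(x^*).
\]
Also $\|\bar u\|_\infty\le\|A\bar u\|_r\le t+3\eps$. Let $\varphi(t)=1$ in the monotone case and $\varphi(t)=e^{-t}$ in the general case. We have shown that
\begin{equation}\label{eq:D}
D(\bar u)\ge(\varphi(t)-O(\eps))M-F(u).
\end{equation}
If the algorithm stops with $\tilde N<1$, then $D(\bar u)\le\eps M$, and \eqref{eq:D} gives $F(u)\ge(\varphi(1)-O(\eps))M$. This is enough.

Otherwise, we combine \eqref{eq:gain}, \eqref{eq:D} and $\lambda\ge D(\bar u)-2\eps M$. In every step,
\[
e^{t'}F(u')-e^tF(u)\ge e^t\big(F(u')-F(u)+(t'-t)F(u)\big)\ge e^t(\varphi(t)-O(\eps))M\,(t'-t).
\]
The sum of the right sides is a Riemann sum with mesh at most $\eps$. So the final iterate satisfies $eF(u)\ge\big(\int_0^1e^t\varphi(t)\,dt-O(\eps)\big)M$. The integral is $e-1$ in the monotone case and $1$ in the general case.
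\end{proof}

{\bf Analysis of the number of iterations.}

\begin{lemma}
Algorithm~\ref{alg:max} stops after $O(\eps^{-2}\log^3(mn/\eps))$ iterations.
\end{lemma}
\begin{proof}
We first show that, for all $u\ge u^0$,
\begin{equation}\label{eq:G}
D(u)\le\ip{G(u)}{x^*}\le4mn^2M/\eps .
\end{equation}
In the linear case, $\ip{G(u)}{x^*}=f(x^*)$. In the other cases, let $x=x(u)$. Then
\[
\ip{G(u)}{x^*}=\ip{(\nabla f(x))^+}{(\one-x)\circ x^*}\ge\ip{(\nabla f(x))^+}{(x\vee x^*)-x}\ge f(x\vee x^*)-f(x).
\]
The lower bound follows from monotonicity or from Lemma~\ref{lem:cjv}. For the upper bound, let $a=u_i^0/2$. Then $ae_i\le x$ and $ae_i$ is feasible, so $G_i(u)\le(\partial_if(ae_i))^+\le f(ae_i)/a\le2M/a$. It remains to use $x_i^*\le\mu_i=2mna/\eps$ and to sum over $i$.

In every step, \eqref{eq:G} gives $\ip{c}{x^*}\ge1/(1-2\eps)$, and \eqref{eq:N} gives $\ip{\tilde\pi}{x^*}\le1+\eps\le(1-\eps)\ip{c}{x^*}$. Since $c_is_i\ge c_i-\tilde\pi_i$, we get $\ip{c\circ s}{x^*}\ge\eps\ip{c}{x^*}$. The same inequality holds for $G(\bar u)$, which is a positive multiple of $c$. We apply Lemma~\ref{lem:count} to the vectors $G(\bar u)$. A step is taken only when $D(\bar u)>\eps M$, so by \eqref{eq:G} we may take $K=4mn^2/\eps^2$.
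\end{proof}

Each iteration has one round of queries to $f$ and $\nabla f$, and depth $\tO(\eps^{-4})$. This proves Theorem~\ref{thm:max}.

\section{Mixed packing and covering constraints}\label{sec:mixed}

In this section we prove Theorem~\ref{thm:mixed}. We use the same update step, with a soft minimum of the covering water levels as the objective.

Let $m$ bound the number of rows of $A$ and of $C$. We delete the variables that are forced to be zero, as before. If a column of $A$ is zero, we make its variable so large that every covering row in which it appears is at least $\max_S\rho(S)$. We then delete the variable and restrict $\rho$ to the other rows. We define $\mu$ and $u^0$ as before, without adding the constraints $x\le\one$, and we apply Lemma~\ref{lem:scale}. Lemmas~\ref{lem:scale}--\ref{lem:count} do not use $\mu\le\one$. The next lemma is also proved in Appendix~\ref{app}.

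\begin{lemma}\label{lem:scalecover}
In $\NC$ we can either show that no $0\le x\le\mu$ satisfies $Cx\in\mQ(\rho)$, or construct a matrix $C'$ with at most $2m$ rows and an oracle for a contrapolymatroid $\mQ(\rho')$ such that:
\begin{itemize}
\item[(a)] all the numbers $\bar\rho'(j)$ and $(C'\mu)_j$ are moderate;
\item[(b)] if $0\le x\le\mu$ and $Cx\in\mQ(\rho)$, then $C'(x+u^0)\in\mQ(\rho')$;
\item[(c)] if $x\ge0$ and $C'x\in\mQ(\rho')$, then $C(x+u^0)\in\mQ(\rho)$.
\end{itemize}
\end{lemma}

If $C'$ has no rows, then $u^0$ is a solution by (c). Otherwise, from now on $C$ and $\rho$ denote $C'$ and $\rho'$. We choose the moderate number $\Lambda$ so that $(\bar\rho,Cu)$ is also $\Lambda$-bounded for $u^0\le u\le2\mu$. With water levels taken in the polymatroid of $\bar\rho$, let
\[
H(u)=\sm_{-p}(Cu),\qquad\chi(u)=C^\top y_{-p}(Cu).
\]
As before, we can compute $\tilde\chi$ with $\chi\le\tilde\chi\le(1+\eps)\chi$ in depth $\tO(\eps^{-4})$.

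The algorithm sets $\eta=\eps/(p+1)$, starts at $u^0$, and repeats $u\gets\textsc{Grow}(u,e^{5\eps}\tilde\chi)$ until $\tilde N\ge1$. It then returns $\beta u+u^0$, where $\beta=e^{8\eps}/(1-3\eps)$. If it exceeds the bound of Lemma~\ref{lem:mixedcount}, it reports that the system is infeasible.

\begin{lemma}
The returned vector satisfies the original covering constraints, and it satisfies the original packing constraints up to a factor $1+O(\eps)$.
\end{lemma}
\begin{proof}
Consider a step from $u$ to $u'$, and let $b=b^*(Cu)$. The $j$-th partial derivative of $\sm_{-p}(z,b)$ with respect to $z$ is a fixed multiple of $(\sm_{-p}(z,b)\,b_j/z_j)^{p+1}$. As $z$ moves from $Cu$ to $Cu'$, the numerator does not decrease, and $z_j$ grows by at most a factor $1+\eta$. So the gradient stays above $e^{-\eps}y_{-p}(Cu)$. By Lemma~\ref{lem:soft}(a) and Lemma~\ref{lem:step},
\[
H(u')-H(u)\ge\sm_{-p}(Cu',b)-\sm_{-p}(Cu,b)\ge e^{-\eps}\ip{\chi}{u'-u}\ge e^{-7\eps}\big(N(u')-N(u)\big).
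\]
Over the whole run, $N$ increases by at least $1-3\eps$. By Lemma~\ref{lem:soft}(c), every water level of the final $Cu$ is at least $1/\beta$. So $\beta Cu$ dominates the base $b^*(Cu)$, and it lies in $\mQ(\rho)$. Lemma~\ref{lem:scalecover}(c) now gives the covering constraints. The packing constraints follow from \eqref{eq:range} and Lemma~\ref{lem:scale}.
\end{proof}

\begin{lemma}\label{lem:mixedcount}
If the original system is feasible, the algorithm reaches $\tilde N\ge1$ in $\tO(\eps^{-4})$ iterations.
\end{lemma}
\begin{proof}
Let $x$ be a feasible solution and $x^*=x+u^0$. Then $Cx^*\in\mQ(\rho)$ and $\|Ax^*\|_r\le(1+\eps)^2$. By Lemma~\ref{lem:soft}(b) and \eqref{eq:N}, in every step $\ip{\chi}{x^*}\ge1$ and $\ip{\tilde\pi}{x^*}\le e^{3\eps}$. Since $\chi_is_i\ge\chi_i-e^{-5\eps}\tilde\pi_i$,
\[
\ip{\chi\circ s}{x^*}\ge\ip{\chi}{x^*}-e^{-2\eps}\ge\eps\ip{\chi}{x^*}.
\]
The vector $v=C^\top w(Cu)^{-p-1}$ is a positive multiple of $\chi$, and it is non-increasing over time by Lemma~\ref{lem:water}(b). By Lemma~\ref{lem:water}(d), Lemma~\ref{lem:count} applies with $K=\Lambda^{5(p+1)}$. This gives $\tO(p/(\eps\eta))=\tO(\eps^{-4})$ iterations.
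\end{proof}

The total depth is $\tO(\eps^{-8})$, which proves Theorem~\ref{thm:mixed}.

\appendix

\section{Proofs of Lemmas~\ref{lem:scale} and~\ref{lem:scalecover}}\label{app}

Both proofs split the rows into overlapping windows of comparable size, and rescale each window separately. One query to the new set function can be answered with $O(m)$ parallel queries to the old one.

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $\hat A_{ji}=A_{ji}+\eps r(j)/(mn\mu_i)$ and $\Gamma=m/\eps$. For $k\in\Z$, let $V_k=\{j:\Gamma^k\le r(j)<\Gamma^{k+2}\}$. Each row lies in exactly two windows. For each non-empty $V_k$, take a copy of the rows of $\hat A$ in $V_k$ and of the restriction of $r$ to $V_k$, and divide both by $\Gamma^k$. Let $A'$ consist of all these rows, and let $r'$ be the direct sum of these functions. Then $r'(j)\in[1,\Gamma^2]$ and $A'_{ji}\mu_i/r'(j)\in[\eps/(mn),2]$, so these numbers are moderate.

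Suppose that $Ax\in\mP(r)$. Then $x\le\mu$, so $\hat Ax\le Ax+\eps(r(j)/m)_j\in(1+\eps)\mP(r)$. Restricting to each window gives $A'x\in(1+\eps)\mP(r')$.

Conversely, suppose that $A'x\in\mP(r')$, and let $z=Ax$. Then $z(S)\le r(S)$ for every $S$ contained in a window. In particular $z_j\le r(j)$ for all $j$, and so $x\le\mu$. For an arbitrary non-empty $S$, choose $k$ with $\Gamma^{k+1}\le\max_{j\in S}r(j)<\Gamma^{k+2}$. Then
\[
z(S)\le r(S\cap V_k)+m\Gamma^k\le r(S)+\eps\Gamma^{k+1}\le(1+\eps)r(S).
\]
The lemma follows by homogeneity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalecover}]
Let $c=C\mu$ and $\Gamma=m^2n/\eps$. For $k\in\Z$, let $U_k=\{j:\Gamma^k\le c_j<\Gamma^{k+2}\}$ and $L_k=\{j:c_j<\Gamma^k\}$. For each non-empty $U_k$, define
\[
\rho_k(S)=\big(\rho(S\cup L_k)-c(L_k)\big)^+,\qquad S\subseteq U_k .
\]
This is a non-decreasing convex function of a monotone supermodular function, so it is monotone and supermodular. If $0\le x\le\mu$ and $Cx\in\mQ(\rho)$, then $Cx\le c$, and therefore
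\begin{equation}\label{eq:window}
(Cx)(S)\ge\rho_k(S)\qquad\text{for all }k\text{ and all }S\subseteq U_k.
\end{equation}
So such an $x$ can exist only if $\rho(\{j:c_j=0\})=0$ and, for every non-empty window, $\rho_k(\emptyset)=0$ and $\rho_k(U_k)\le c(U_k)$. We check these conditions and report infeasibility if one fails.

Otherwise, for each non-empty $U_k$, take a copy of the rows of $C$ in $U_k$ and of the function $S\mapsto\rho_k(S)+(Cu^0)(S)$, and divide both by $\Gamma^k$. Let $C'$ consist of all these rows, and let $\rho'$ be the direct sum of these functions. Then $(C'\mu)_j\in[1,\Gamma^2]$ and $\eps/(mn)\le\bar\rho'(j)\le2m\Gamma^2$, which proves (a). Part (b) follows from \eqref{eq:window}.

For (c), note that $C'x\in\mQ(\rho')$ implies \eqref{eq:window}. Let $S$ be any set of rows. If $c$ vanishes on $S$, then $\rho(S)=0$. Otherwise, choose $k$ with $\Gamma^{k+1}\le\max_{j\in S}c_j<\Gamma^{k+2}$. Then $S\subseteq U_k\cup L_k$, and
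\[
\rho(S)\le\rho_k(S\cap U_k)+c(L_k)\le(Cx)(S)+m\Gamma^k\le(Cx)(S)+(Cu^0)(S).
\]
The last step uses $m\Gamma^k=\eps\Gamma^{k+1}/(mn)$.
\end{proof}

\end{document}
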